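# The Optimal Competitive Ratio for Online Selection of Diverse Results

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A service that builds a summary from a stream must accept or discard each item on arrival, and it wants all $n$ features of the data to be well represented. Panigrahi, Das Sarma, Aggarwal and Tomkins obtained almost half of the optimal minimum coverage on i.i.d. streams whose optimum is $\Omega(\log n)$. Later work on resource allocation obtained a ratio of $1-\delta$ once the optimum is a large multiple of $\delta^{-2}\log(n/\delta)$. We determine the exact asymptotic trade-off. To guarantee ratio $\beta$ with failure probability $\eta$, an expected optimum of

$$(1+o(1))\,\frac{\ln(n/\eta)}{1-\beta+\beta\ln\beta}$$

is necessary and sufficient. Our algorithm is deterministic, takes linear time, and knows neither the distribution nor the optimum. Our lower bound holds even for computationally unbounded algorithms that know the distribution. We also show that on long streams of items with at most $d$ features each, an optimum of $O(\delta^{-2}\log(d/\delta))$, independent of $n$, suffices for ratio $1-\delta$ with probability $1-1/n$.

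**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Result Diversity, Online Algorithm, Sharp Threshold

## 1. INTRODUCTION

A news digest serves its readers poorly if an entire topic, region or language is missing from it. The editor of the digest has limited space, and must decide on today's articles before seeing tomorrow's. Panigrahi, Das Sarma, Aggarwal and Tomkins [17] modeled this task as the DIVERSIFIER problem. Items carrying subsets of $n$ features are drawn i.i.d. from an unknown distribution. An online algorithm keeps at most $B$ of them and is scored by its least covered feature.

Let $\bar\rho$ be the expected offline optimum, measured in items. The main theorem of [17] (Theorem 6 there) gives ratio $\frac12-\delta$ with probability $1-1/n$ when $\bar\rho\ge 24\ln n/\delta^2$. General algorithms for stochastic resource allocation [8, 13] improve the ratio to $1-\delta$ when $\bar\rho$ is a sufficiently large multiple of $\delta^{-2}\log(n/\delta)$. These results describe what happens as $\bar\rho/\ln n$ grows. They do not identify the best ratio at any given value of $\bar\rho/\ln n$, or the point at which a positive ratio becomes possible. We answer both questions.

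**Our Contributions.** Let $h(\beta)=1-\beta+\beta\ln\beta$, with $h(0)=1$. This is the exponent in the lower tail of the Poisson distribution.

1. We give a deterministic algorithm that achieves ratio $\beta$ with probability $1-\eta$ when $\bar\rho\ge(1+o(1))\ln(n/\eta)/h(\beta)$. It has no sampling phase, solves no linear program, and needs no estimate of $\bar\rho$ (cf. Section 4).

2. We prove a matching lower bound, including the leading constant, against the expected integral offline optimum. In particular, at $\bar\rho=c\ln n$ and constant $\eta$, the optimal ratio tends to $0$ if $c\le1$, and to the root of $c\,h(\beta)=1$ if $c>1$ (cf. Section 5).

3. We give two extensions (cf. Section 6). The first attains the optimal ratio for all $c$ at once, with no parameter, and also bounds the coverage of the $\ell$-th least covered feature for every $\ell$. The second replaces $\log n$ by $\log d$ when items have at most $d$ features and the stream is long enough.

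Table 1 compares these guarantees with earlier ones.

| Result | Ratio | Failure probability | Required $\bar\rho$ |
|---|---|---|---|
| [17], optimum known | $\frac12-\delta$ | $1/n$ | $24\,\delta^{-2}\ln n$ |
| [8] | $1-\delta$ | $\delta$ | $O(\delta^{-2}\log(n/\delta))$ |
| [13], optimum known | $1-\delta$ | $\eta\le\delta$ | $O(\delta^{-2}\log(n/\eta))$ |
| Theorems 1 and 2 | any $\beta$ | $\eta$ | $(1+o(1))\ln(n/\eta)/h(\beta)$, tight |
| Theorem 4, sparse items and long streams | $1-\delta$ | $1/n$ | $O(\delta^{-2}\log(d/\delta))$ |

Table 1: Guarantees for the DIVERSIFIER problem.

## 2. THE DIVERSIFICATION FUNCTION

Let $F$ be a set of $n\ge2$ features with targets $T_i>0$. There are $m$ items, and item $t$ has feature set $F_t\subseteq F$. The *coverage* $C_i$ is the number of selected items containing $i$, and the objective is $\min_i C_i/T_i$.

It is convenient to rescale. Let $s_i=T_i/\min_jT_j\ge1$ and $X_i=C_i/s_i$. We represent item $t$ by the vector $a_t\in[0,1]^F$, where $a_{ti}=1/s_i$ if $i\in F_t$ and $a_{ti}=0$ otherwise. Then $X$ is the sum of the selected vectors, and the objective is a fixed multiple of $\min_iX_i$. Let $\rho_{\rm OPT}$ be the largest value of $\min_i X_i$ over all sets of at most $B$ items of the stream. This is the parameter used in [17]. Let $\bar\rho=\mathbb E[\rho_{\rm OPT}]$.

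We call $\rho>0$ *feasible* if some $w:2^F\to[0,1]$ satisfies the linear program

$$m\,\mathbb E[w(F_t)\,a_{ti}]\ge\rho\quad\forall\, i\in F,\qquad\qquad m\,\mathbb E[w(F_t)]\le B. \tag{1}$$

**FACT 1.** *Every feasible $\rho$ is at most $B$. If $\bar\rho>0$, then $\bar\rho$ is feasible.*

PROOF. The first claim holds because $a_{ti}\le1$. For the second, fix an optimal solution for each stream. Let $w(S)$ be the expected number of items with feature set $S$ in that solution, divided by their expected number in the stream. □

The expansion $h(1-u)=\sum_{j\ge2}u^j/(j(j-1))$ gives the next fact.

**FACT 2.** *The function $h$ decreases on $[0,1]$, and $u^2/2\le h(1-u)\le u^2$ for $u\in[0,1]$.*

We write $z_+=\max\{z,0\}$ and $\mathrm{KL}(q\|p)=\sum_iq_i\ln(q_i/p_i)$. We use the Chernoff bound in the following form: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

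## 3. PROBLEM FORMULATION

We study the DIVERSIFIER problem of [17].

> The algorithm is given $F$, the targets, the stream length $m$ and an integer budget $B\ge1$. The sets $F_1,\dots,F_m$ are independent draws from an unknown distribution. Each item must be irrevocably selected or discarded when it arrives, and at most $B$ items may be selected.

As in the analysis of [17], the algorithm *achieves ratio $\beta$* if it ends with $\min_iX_i\ge\beta\bar\rho$. Section 8 treats the comparison with the realized optimum.

Let $R(n,\beta,\eta)$ be the infimum of all $r$ for which some online algorithm achieves ratio $\beta$, with probability at least $1-\eta$, on every instance with $n$ features and $\bar\rho\ge r$.

**Main Result.** The next two theorems determine $R$ asymptotically.

**THEOREM 1.** *For every $\beta\in(0,1)$, there is a deterministic online algorithm such that, for every feasible $\rho$,*

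$$\Pr\big[\min_iX_i<\beta\rho\big]\le n\exp\big(-\rho\,h(\beta)+3(1-\beta)\sqrt\rho\big).$$

*The algorithm does not know $\rho$, and it spends $O(1+|F_t|)$ arithmetic operations on item $t$. Consequently, for all $\eta\in(0,1)$,*

$$R(n,\beta,\eta)\le\frac{\big(\sqrt{\ln(n/\eta)}+5\big)^2}{h(\beta)}.$$

**THEOREM 2.** *Fix $\beta_0\in(0,1)$ and $C\ge1$. Let $\beta=\beta(n)\in[\beta_0,1)$ satisfy $1-\beta\ge n^{-o(1)}$, and let $\eta=\eta(n)\in[n^{-C},\frac12]$. Then, as $n\to\infty$,*

$$R(n,\beta,\eta)=(1+o(1))\,\frac{\ln(n/\eta)}{h(\beta)}.$$

*The lower bound holds with equal targets, for randomized algorithms that know the distribution and have unlimited computing power.*

For example, take $\eta=1/n$ as in [17]. Ratio $\frac12$ becomes possible at $\bar\rho\approx13.04\ln n$, and ratio $1-\delta$ at $\bar\rho\approx4\ln n/\delta^2$ for small $\delta$.

The upper bound is also useful for small $n$. Under the hypothesis $\bar\rho\ge24\ln n/\delta^2$ of [17], Theorem 1 gives ratio $1-\delta$ with probability $1-1/n$ for every $n\ge9$. This follows from Fact 2 and the inequality $12\ln n-3\sqrt{24\ln n}\ge2\ln n$.

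**Our Techniques.** Suppose we knew a solution $w$ of (1) and selected each item with probability $w(F_t)$. Every feature would then have a lower tail no worse than that of a Poisson variable with mean $\rho$, although the budget would hold only in expectation. We show that this behavior can be reproduced online under a hard budget, and that it cannot be improved.

Our algorithm, like that of [17], weights the features exponentially and selects an item whose weight reaches a price. We tie the price to the unspent budget. The key step (Lemma 1) shows that finding the right price and respecting the budget together cost only $3\sqrt\rho$, whatever the values of $n$, $m$ and $B$. The lemma bounds an exponential moment directly, so nothing is lost in the leading constant.

For the lower bound, we hide the optimal solution in groups of items that partition the features. Complete groups are so rare that an online algorithm almost never obtains two items of one group. We choose the partitions so that *every* selection from distinct groups leaves a Poisson-sized fraction of the features poorly covered. A rare item containing all features then accounts for the term $\ln(1/\eta)$. Exponential prices and hidden groups have both been used for submodular objectives [1, 19]. Section 7 describes what we take from that work.

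## 4. THE DIVERSIFICATION ALGORITHM

The algorithm consists of a selection rule and a weight update.

**Selection rule.** Before item $t$ arrives, the algorithm holds a probability vector $p_t$ on $F$. The *reward* of the item is $v_t=\langle p_t,a_t\rangle\in[0,1]$. Let $b=B/m$ and $\kappa=1/\sqrt B$. The algorithm keeps a balance $Q_t$, with $Q_0=0$, and posts the price

$$\tau_t=\exp\big(-\kappa\,(Q_{t-1}+b-1)\big).$$

It selects item $t$ if and only if $v_t\ge\tau_t$. Writing $I_t$ for the indicator of this event, it then sets $Q_t=Q_{t-1}+b-I_t$.

**Weight update.** Let $u=1-\beta$. Fix a closed convex set $\mathcal P$ of probability vectors and a strictly positive starting vector $p_1=\pi\in\mathcal P$. After item $t$, let

$$\tilde p_i=p_{ti}\cdot\frac{1-uI_ta_{ti}}{1-uI_tv_t}, \tag{2}$$

and let $p_{t+1}$ minimize $\mathrm{KL}(\cdot\|\tilde p)$ over $\mathcal P$.

For Theorem 1, $\pi$ is uniform and $\mathcal P$ contains all probability vectors, so $p_{t+1}=\tilde p$. Storing unnormalized weights and their sum gives the claimed running time. We use a smaller set $\mathcal P$ only in Section 6.2.

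**Analysis.** The first lemma concerns the selection rule alone, and holds for any method of choosing the weights.

**LEMMA 1.** *Suppose that each $p_t$ is determined by the first $t-1$ items, and that $v_t\le\nu$ always holds, where $0<\nu\le1$. Then at most $B$ items are selected. Moreover, for every feasible $\rho$ and every $u\in[0,1/\nu]$,*

$$\mathbb E\prod_{t=1}^m(1-uI_tv_t)\le\exp\big(-u(\rho-3\sqrt\rho)\big).$$

PROOF. A selection requires $\tau_t\le1$, that is, $Q_{t-1}+b\ge1$. So the balance is never negative, and $\sum_tI_t=B-Q_m\le B$.

Let $\alpha=\rho/B\le1$. For the analysis we truncate the price at $\alpha$, and define

$$\sigma_t=\min\{\tau_t,\alpha\},\qquad Y_t=I_t(v_t-\sigma_t),\qquad\mu_t=b(\alpha-\sigma_t).$$

This splits the reward $I_tv_t$ into a payment $I_t\sigma_t$ and a surplus $Y_t\in[0,\nu]$.

We first bound the surplus. Let $\mathbb E_t$ denote expectation given the first $t-1$ items, which determine $p_t$, $\tau_t$ and $\mu_t$. We claim that

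$$\mathbb E_t[Y_t]\ge\mu_t. \tag{3}$$

If $\tau_t\ge\alpha$, then $\mu_t=0$ and the claim is clear. Otherwise $Y_t=(v_t-\tau_t)_+\ge w(F_t)(v_t-\tau_t)$. By (1), the last expression has conditional expectation at least $\rho/m-b\tau_t=\mu_t$.

Next, we bound the payments on every input sequence. Let

$$f(z)=\min\{\alpha,e^{-\kappa(z-1)}\},\qquad H(z)=\int_0^zf(y)\,dy,$$

so that $\sigma_t=f(Q_{t-1}+b)$. Since $f$ is nonincreasing, raising the balance from $Q_{t-1}$ to $Q_{t-1}+b$ increases $H$ by at least $b\sigma_t$. A selection then lowers the balance from $Q_t+1$ to $Q_t$. This decreases $H$ by at most $f(Q_t)\le e^\kappa f(Q_t+1)=e^\kappa\sigma_t$. Therefore

$$H(Q_t)-H(Q_{t-1})\ge b\sigma_t-e^\kappa I_t\sigma_t.$$

Let $J=b\sum_t\sigma_t\le\rho$. Summing over $t$ gives

$$\sum_tI_t\sigma_t\ge e^{-\kappa}\big(J-H(\infty)\big)\ge J-\kappa\rho-H(\infty).$$

Direct integration gives $H(\infty)=\alpha+\alpha(1+\ln(1/\alpha))/\kappa$. Hence

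$$\kappa\rho+H(\infty)=\alpha+\sqrt\rho\cdot\sqrt\alpha\,\big(2+\ln(1/\alpha)\big)\le3\sqrt\rho.$$

Here we used $\alpha\le\sqrt\alpha\le\sqrt\rho$, and the inequality $y(1-\ln y)\le1$ at $y=\sqrt\alpha$. Since $\sum_t\mu_t=\rho-J$, we conclude that

$$\sum_t(\mu_t+I_t\sigma_t)\ge\rho-3\sqrt\rho. \tag{4}$$

Finally, we combine the two bounds. Because $1-uY_t\ge0$,

$$0\le1-uI_tv_t\le(1-uY_t)(1-uI_t\sigma_t)\le(1-uY_t)\,e^{-uI_t\sigma_t}.$$

Together with (4), this gives

$$\prod_t(1-uI_tv_t)\le e^{-u(\rho-3\sqrt\rho)}\prod_t(1-uY_t)\,e^{u\mu_t}.$$

By (3), each factor of the last product is nonnegative and has conditional expectation at most $(1-u\mu_t)e^{u\mu_t}\le1$. So that product has expectation at most $1$. □

The extensions will need a tail bound for the total reward $V=\sum_tI_tv_t$.

**LEMMA 2.** *Under the assumptions of Lemma 1, with probability at least $1-\eta$,*

$$V\ge\rho-3\sqrt\rho-\sqrt{2\nu\rho\ln(1/\eta)}.$$

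PROOF. Let $\rho_0=\rho-3\sqrt\rho$, which we may assume is positive. For $\theta>0$, let $u=(1-e^{-\theta\nu})/\nu\ge\theta-\theta^2\nu/2$. By convexity, $e^{-\theta z}\le1-uz$ on $[0,\nu]$. Lemma 1 therefore gives $\mathbb E\,e^{-\theta V}\le\exp(-\theta\rho_0+\theta^2\nu\rho/2)$. Markov's inequality with $\theta=y/(\nu\rho)$ yields $\Pr[V<\rho_0-y]\le e^{-y^2/(2\nu\rho)}$. □

The next lemma is the standard multiplicative weights inequality [11, 15]. It converts reward into coverage.

**LEMMA 3.** *Under the weight update with $u=1-\beta$, every $q\in\mathcal P$ satisfies*

$$\beta^{\langle q,X\rangle}\le e^{\mathrm{KL}(q\|\pi)}\prod_t(1-uI_tv_t).$$

PROOF. We use Csiszár's inequality [7]: if $p'$ minimizes $\mathrm{KL}(\cdot\|\tilde p)$ over a closed convex set containing $q$, then $\mathrm{KL}(q\|p')\le\mathrm{KL}(q\|\tilde p)$. By convexity, $1-ua\ge\beta^a$ for $a\in[0,1]$. So (2) gives

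$$\mathrm{KL}(q\|p_{t+1})\le\mathrm{KL}(q\|p_t)+I_t\langle q,a_t\rangle\ln(1/\beta)+\ln(1-uI_tv_t).$$

Sum over $t$ and use $\mathrm{KL}(q\|p_{m+1})\ge0$. □

PROOF OF THEOREM 1. Suppose that $X_i<\beta\rho$ for some $i$. Lemma 3, applied to the point mass at $i$, shows that $\prod_t(1-uI_tv_t)>\beta^{\beta\rho}/n$. By Lemma 1 with $\nu=1$ and Markov's inequality, this has probability at most

$$n\,\beta^{-\beta\rho}\,e^{-u(\rho-3\sqrt\rho)}=n\exp\big(-\rho h(\beta)+3u\sqrt\rho\big).$$

For the bound on $R$, take $\rho=\bar\rho$ and $y=\sqrt{\rho h(\beta)}$. Fact 2 gives $3u\sqrt\rho\le3\sqrt2\,y\le5y$. So the failure probability is at most $ne^{-y(y-5)}$, which is at most $\eta$ when $y\ge\sqrt{\ln(n/\eta)}+5$. □

## 5. THE LOWER BOUND

All targets in this section equal $1$. The construction has integer parameters $2\le k\le d\le n$, where $d$ divides $n$. Theorem 2 uses $d=n$, and Section 6.2 uses a smaller $d$. Set

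$$L=n/d,\qquad B=Lk^2,\qquad A=4kBn,\qquad K=A^{k+2},\qquad m=4kLA^{k+1}.$$

### 5.1 Description of the Instances

Call an integer $x\in[0,k]$ *admissible* if $d\,e^{-kh(x/k)}\ge2000\,k^5\ln n$.

**LEMMA 4.** *There is a list of $K$ partitions of a $d$-element set, each into $k$ labeled and possibly empty parts, with the following property. For every admissible $x$, and every choice of at most $k^2$ parts from distinct partitions in the list, at least $d\,e^{-kh(x/k)}/(20k^2)$ elements lie in at most $x$ of the chosen parts.*

PROOF. In each partition, put each element in a uniformly random part, all independently. Adding parts only increases coverage, so it suffices to consider choices of exactly $k^2$ parts. Fix such a choice and an admissible $x$.

The coverages of the $d$ elements are independent $\mathrm{Bin}(k^2,1/k)$ variables. The distribution $\mathrm{Bin}(k^2,x/k^2)$ has its mode at $x$, with mass at least $1/(k^2+1)$. Comparing the two distributions at $x$ gives

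$$\Pr[\mathrm{Bin}(k^2,1/k)=x]\ge\frac1{k^2+1}\exp\Big(-x\ln\frac xk-(k^2-x)\ln\frac{k^2-x}{k^2-k}\Big).$$

Using $\ln(1+z)\le z$, we have

$$(k^2-x)\ln\frac{k^2-x}{k^2-k}\le(k-x)+\frac{(k-x)^2}{k^2-k}\le k-x+2.$$

So the probability above is at least $e^{-kh(x/k)}/(10k^2)$.

The number of elements with coverage at most $x$ is thus binomial, with mean at least $d\,e^{-kh(x/k)}/(10k^2)\ge200k^3\ln n$. It falls below half its mean with probability at most $n^{-25k^3}$.

Since $A\le4n^5\le n^7$, there are at most $(Kk)^{k^2}\le A^{(k+3)k^2}\le n^{18k^3}$ choices of parts. There are at most $n^2$ values of $x$. A union bound completes the proof. □

Split the features into $L$ *blocks* of size $d$, and place a copy of these partitions on each block. Each part is an item *type*. The $k$ types of one partition of one block form a *group*. Every item is drawn uniformly from the $LKk$ types, and the algorithm is told its type. A group is *complete* if all of its types occur in the stream.

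### 5.2 Offline and Online Solutions

**LEMMA 5.** *With probability at least $1-1/n^2$, every block has at least $k$ complete groups. In that case $\rho_{\rm OPT}\ge k$.*

PROOF. Extend the stream to an infinite i.i.d. sequence, and consider a prefix whose length is an independent Poisson variable with mean $m/2$. By Chebyshev's inequality, this prefix is longer than $m$ with probability at most $2/m$.

The type counts in the prefix are independent Poisson variables with mean $m/(2LKk)=2/A$. So each type is present with probability at least $1/A$. The number of groups of a given block that are complete in the prefix is therefore binomial, with mean at least $KA^{-k}=A^2\ge2k$. By Chebyshev's inequality, it is below $k$ with probability at most $4/A^2$. The total failure probability is at most $4L/A^2+2/m\le1/n^2$.

Taking $k$ complete groups from each block uses $B$ items and covers every feature $k$ times. □

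**LEMMA 6.** *For every online algorithm, the following holds with probability at least $1-1/n$. For every admissible $x$, at least $d\,e^{-kh(x/k)}/(20k^2)\ge1$ features have coverage at most $x$.*

PROOF. The decision on an item is independent of all later items. Given that item $t$ is selected, a later item of the same group therefore arrives with probability at most $m/(LK)$. At most $B$ items are selected, so the probability that two selected items share a group is at most $Bm/(LK)=1/n$.

Outside this event, some block contains at most $k^2$ selected items, all from distinct groups. Apply Lemma 4 to that block. □

### 5.3 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, fix $\gamma\in(0,\frac12)$, let $n$ be large, and take $d=n$. Set

$$k=\Big\lfloor\frac{(1-\gamma)\ln n}{h(\beta)}\Big\rfloor,\qquad
\lambda=\begin{cases}(1-\gamma)\ln(1/\eta)/h(\beta)&\text{if }\eta\le n^{-\gamma},\\0&\text{otherwise.}\end{cases}$$

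By Fact 2, $k\to\infty$ and $k=n^{o(1)}$. We also have $\lambda\le C(k+1)$, $m\ge n^k$, and

$$k+\lambda\ge(1-2\gamma)\frac{\ln(n/\eta)}{h(\beta)}-1. \tag{5}$$

Modify the instance by replacing each item, independently with probability $\lambda/m$, by a *universal* item containing all features. The stream is still i.i.d. Let $N\sim\mathrm{Bin}(m,\lambda/m)$ be the number of universal items.

**The offline value.** By Lemma 5, with probability at least $1-1/n^2$ the original stream contains $k^2$ items that form $k$ complete groups. Fix such items as a function of the original stream. The probability that any of them is replaced is at most $k^2\lambda/m\le1/n^2$.

If none is replaced, we may select $N'=\min\{N,k^2\}$ universal items together with $k-\lceil N'/k\rceil$ complete groups. This solution has value at least $k-1+(1-1/k)N'$, an expression that never exceeds $2k^2$. Since $N-N'\le N^2/(4k^2)$ and $\mathbb E N^2\le\lambda^2+\lambda$, we have $\mathbb EN'\ge\lambda-O(1)$. Hence

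$$\bar\rho\ge k-1+(1-1/k)\,\mathbb EN'-4k^2/n^2\ge k+\lambda-D \tag{6}$$

for a positive integer $D$ that depends only on $C$.

**The online value.** Let $x=\lfloor\beta k\rfloor-D$ and $y=\lfloor\beta\lambda\rfloor$. By (6), $x+y<\beta\bar\rho$. The derivative of $h$ is bounded on $[\beta_0/2,1]$, so

$$kh(x/k)\le kh(\beta)+O(1)\le(1-\gamma)\ln n+O(1).$$

As $k=n^{o(1)}$, the integer $x$ is admissible.

Condition on the set of replaced positions. The selections at the other positions then form an online algorithm for the original instance. By Lemma 6, with conditional probability at least $1-1/n$, some feature has total coverage at most $x+N$. So every algorithm misses ratio $\beta$ with probability at least

$$(1-1/n)\Pr[N\le y].$$

If $\lambda=0$, this exceeds $\frac12\ge\eta$. Otherwise $\lambda\ge(1-\gamma)\gamma\ln n$, so $y\ge1$ and $\lambda h(y/\lambda)\le(1-\gamma)\ln(1/\eta)+O(1)$. The total variation distance between $N$ and a Poisson variable with mean $\lambda$ is at most $\lambda^2/m$. Using $y!\le e\sqrt y\,(y/e)^y$, we get

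$$\Pr[N=y]\ge\frac{e^{-\lambda h(y/\lambda)}}{e\sqrt y}-\frac{\lambda^2}m\ge\eta^{1-\gamma}n^{-o(1)}-\lambda^2n^{-k}>2\eta.$$

The last step uses $\eta^{-\gamma}\ge n^{\gamma^2}$, $\eta\ge n^{-C}$ and $k\to\infty$.

In both cases the failure probability exceeds $\eta$, so $R(n,\beta,\eta)\ge\bar\rho$. Since $\gamma$ was arbitrary, (5) and (6) prove the theorem. □

## 6. EXTENSIONS

### 6.1 Sorted Coverage

The algorithm of Section 4 is tuned to a ratio $\beta$. We now remove this parameter. We also bound the entire sorted coverage vector, which [17] studied experimentally.

**THEOREM 3.** *There is a deterministic online algorithm, depending only on $m$, $B$ and the targets, with the following property. Let $\rho\ge3$ be feasible, let $\eta\in(0,1)$, and suppose that $\rho'=\rho-13\sqrt{\rho\ln(\rho/\eta)}$ is positive. Then, with probability at least $1-\eta$,*

$$|\{i:X_i\le x\}|\le n\,e^{-\rho'h(x/\rho')}\qquad\text{for all }x\in[0,\rho'].$$

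*The algorithm uses $O(nB)$ arithmetic operations per item.*

For $\bar\rho=c\ln n$ and constant $\eta$, we have $\rho'=(1-o(1))\bar\rho$. So this one algorithm attains the optimal limiting ratio for every $c$. By Fact 2, its $\ell$-th least covered feature has $X_i\ge\rho'-\sqrt{2\rho\ln(n/\ell)}$. Lemmas 5 and 6 show that the exponent $h$ cannot be improved.

PROOF. We run many copies of the weight update and combine them by the ML-Prod rule of [12]. There is one copy for each pair $(r,j)$ with $1\le r\le\lceil\log_4B\rceil$ and $1\le j<4^r$. This copy has a *rate* $u=j/4^r$, a *step* $\gamma=2^{-r}$, and a *score* $Z$ that starts at $\gamma^3$. Its probability vector starts uniform.

The selection rule uses the average of the copies' vectors, weighted in proportion to $\gamma Z$. Let $g_t$ be the reward of item $t$ under the vector of a given copy. That copy applies (2) with its own rate and with $g_t$ in place of $v_t$. It also multiplies its score by $1+\gamma I_t(v_t-g_t)$.

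Scores stay positive. Their sum starts at most $1$, and it never changes, because $v_t$ is the $\gamma Z$-weighted average of the values $g_t$. So every score ends at most $1$.

Fix a copy and let $G=\sum_tI_tg_t$. We have $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, and $(v_t-g_t)^2\le v_t+g_t$. Taking the logarithm of the final score therefore gives $\gamma(V-G)-\gamma^2(V+G)\le3\ln(1/\gamma)$, and so

$$G\ge(1-2\gamma)V-\frac{3\ln(1/\gamma)}\gamma. \tag{7}$$

Telescoping (2) gives

$$\frac1n\sum_i(1-u)^{X_i}\le\frac1n\sum_i\prod_t(1-uI_ta_{ti})=\prod_t(1-uI_tg_t)\le e^{-uG}. \tag{8}$$

Let $\Delta=\sqrt{\rho\ln(\rho/\eta)}$. By Lemma 2, $V\ge\rho-5\Delta$ with probability at least $1-\eta$. Assume that this holds. Choose the step $\gamma$ with

$$\sqrt{(\ln\rho)/\rho}\le\gamma<2\sqrt{(\ln\rho)/\rho}.$$

It is among the available steps because $\rho'>0$ and $3\le\rho\le B$. We have $\gamma\rho\le2\Delta$ and $3\ln(1/\gamma)/\gamma\le2\Delta$. By (7), every copy with this step has $G\ge G_0:=\rho-11\Delta$. Also $(1-\gamma)G_0\ge\rho'$. By (8), each rate $u$ of such a copy satisfies

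$$|\{i:X_i\le x\}|\le n\,e^{-E(u)},\qquad\text{where }E(u)=uG_0+x\ln(1-u).$$

It remains to choose the rate. Let $u^*=1-x/\rho'$. If $u^*\ge\gamma$, some rate $u$ lies in $[u^*-\gamma^2,u^*]$. Then $u\ge(1-\gamma)u^*$, and

$$E(u)\ge u^*\rho'+x\ln(x/\rho')=\rho'h(x/\rho').$$

If $u^*<\gamma$, take $u=\gamma$. Using $\ln(1-\gamma)\ge-\gamma/(1-\gamma)$ and Fact 2,

$$E(\gamma)\ge\frac\gamma{1-\gamma}\big((1-\gamma)G_0-x\big)\ge\gamma u^*\rho'\ge(u^*)^2\rho'\ge\rho'h(x/\rho').\qquad\square$$

### 6.2 Sparse Items

An article usually carries only a few of the many possible features. In this case the required optimum need not grow with $n$, provided the stream is long.

**THEOREM 4.** *Suppose that every item has at most $d$ features. Let $\beta,\epsilon\in(0,1)$, $M=2d/\epsilon$ and $\nu=\min\{1,Md/n\}$. There is a deterministic online algorithm that obtains $\min_iX_i\ge\beta\rho$ with probability at least $1-1/n$, for every feasible $\rho$ such that*

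$$\lfloor\epsilon m\rfloor\Pr[i\in F_t]\ge\max\{2\rho s_i,\,24\ln n\}\qquad\forall\,i\in F \tag{9}$$

*and*

$$\rho\,h(\beta)\ge\ln M+(1-\beta)\big(\epsilon\rho+3\sqrt\rho+2\sqrt{\nu\rho\ln n}\big). \tag{10}$$

*The algorithm does not know $\rho$. For $\beta=1-\delta$ and $\epsilon=\delta/4$, condition (10) holds whenever $\rho\ge441\,\delta^{-2}\ln(8d/\delta)$.*

Condition (9) is an additional assumption, which Theorem 1 does not need. For a fixed budget and a fixed distribution in which every feature occurs, it holds for all large $m$. The constant $441$ is not optimized.

PROOF. The algorithm has two phases. The first runs the algorithm of Section 4 on the first $m_1=m-\lfloor\epsilon m\rfloor$ items, with budget $B-\lfloor\epsilon B\rfloor$ and

$$\pi_i=\frac{s_i}{\sum_js_j},\qquad\mathcal P=\{p:\ p_i\le M\pi_i\text{ for all }i\}.$$

The algorithm then finds the largest level $z$ whose *deficit* $\sum_i\lceil s_i(z-X_i)_+\rceil$ is at most $\lfloor\epsilon B\rfloor$. In the second phase it selects exactly those items that contain a feature with current value $X_i<z$. Each such selection lowers the deficit by at least one, so the budget is respected.

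Multiplying a solution of (1) by $(1-\epsilon)m/m_1\le1$ shows that $(1-\epsilon)\rho$ is feasible for the first phase. The cap on the weights gives $v_t\le Md/\sum_js_j\le Md/n$, so $v_t\le\nu$. By Lemma 2, with probability at least $1-1/n^2$, the first phase collects reward

$$V\ge(1-\epsilon)\rho-3\sqrt\rho-2\sqrt{\nu\rho\ln n}.$$

By (10), this implies

$$(1-\beta)V\ge\ln M+\beta\rho\ln(1/\beta). \tag{11}$$

Let $U$ be the set of features with $X_i<\beta\rho$ after the first phase. We claim that (11) forces $\pi(U)<1/M$. Otherwise, let $q$ be $\pi$ conditioned on $U$. Then $q\in\mathcal P$ and $\mathrm{KL}(q\|\pi)\le\ln M$. Lemma 3 gives

$$(1-\beta)V\le\ln M+\langle q,X\rangle\ln(1/\beta),$$

which contradicts (11) because $\langle q,X\rangle<\beta\rho$.

Multiplying the $i$-th covering constraint of (1) by $s_i$ and summing gives $\rho\sum_is_i\le dB$. Also, (10) and Fact 2 imply $\rho\ge9$. So the deficit at level $\beta\rho$ is at most

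$$\sum_{i\in U}2\rho s_i\le2dB\,\pi(U)<\epsilon B.$$

The deficit is an integer, so $z\ge\beta\rho$.

By (9) and the Chernoff bound, with probability at least $1-1/n^2$, every feature $i$ occurs at least $\rho s_i$ times in the second phase. Each feature either reaches level $z$ or has all of these occurrences selected. In both cases it ends with $X_i\ge\beta\rho$. The total failure probability is at most $2/n^2\le1/n$.

For the last assertion, let $\Lambda=\ln M=\ln(8d/\delta)\ge\ln 8$ and $y=\delta\sqrt\rho$. Since $(\ln z)/z$ decreases for $z\ge e$, we have $\nu\ln n\le\ln(Md)\le2\Lambda$. Hence $3+2\sqrt{\nu\ln n}\le5\sqrt\Lambda$. By Fact 2, condition (10) then follows from $y^2/4\ge\Lambda+5y\sqrt\Lambda$, which holds for $y\ge21\sqrt\Lambda$. □

The leading term of (10) is also tight. Fix $\beta$, and let $d\to\infty$ with $n=d^3$ and $\epsilon=1/\ln d$. Then $\nu\ln n\to0$, so (10) holds once $\rho\ge(1+o(1))\ln d/h(\beta)$.

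Conversely, take the instance of Section 5.1 with $k=\lfloor(1-\gamma)\ln d/h(\beta)\rfloor$, for a fixed $\gamma\in(0,1)$. Its items have at most $d$ features. Each feature occurs $4A^{k+1}$ times in expectation, so (9) holds for every $\rho\le B$. Lemma 5 gives $\bar\rho>k-1$. For large $d$, the integer $x=\lfloor\beta k\rfloor-1<\beta\bar\rho$ is admissible. By Lemma 6, every algorithm misses ratio $\beta$ with probability at least $1-1/n$.

## 7. RELATED WORK

The DIVERSIFIER problem, the relaxation (1), and the use of exponentially decaying rewards for it are from Panigrahi *et al* [17]. The strongest earlier guarantees that we know for the problem come from online resource allocation. Devanur *et al* [8] maximize the minimum of several profits under unknown i.i.d. arrivals. They compare their algorithm with one that knows the distribution by means of exponential moments, as we do in (3). They also show that their rate is nearly optimal in order of magnitude for their more general problem. Agrawal and Devanur [2] and Gupta and Molinaro [13] connect such algorithms to online learning and handle random arrival order. Faw *et al* [9] carry these rates over to models with advance samples. These results leave the constant factors unspecified, and so do not determine the ratio when the optimum is of order $\log n$. The same is true of the bounds for the online Santa Claus problem [14] and for load balancing [3].

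Multiplicative price updates are a familiar way to pace a budget [4]. Closest to our selection rule is the submodular secretary algorithm of Abdi *et al* [1]. Its price is exponential in the number of acceptances and decays with time, and its analysis splits each gain into a price and a surplus. That algorithm scales the price by an estimate of the largest item value, and its guarantee is in expectation. In Lemma 1, truncating the price in the analysis removes the need for a scale estimate, and we obtain the exponential moment bound that a max-min objective requires.

The idea that an item accepted online rarely has a later group mate is due to Udwani and Wajc [19]. Abdi *et al* [1] adapted it to a cardinality constraint, proving a $1-1/e$ barrier for coverage functions. Systems of random partitions go back to work on the hardness of set cover [10]. Our lower bound combines these two ideas. It adds a large-deviation estimate that holds for all selections simultaneously, and the universal item that fixes the dependence on $\eta$.

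For packing programs, Kesselheim *et al* [16] replace the number of constraints by the column sparsity. A packing constraint can always be protected by discarding an item. A covering constraint cannot, which is why Theorem 4 has a repair phase and assumes (9). Repairing a random solution is the method of alteration [18], and capped weights with entropic projections are known from boosting [5]. Quantile guarantees, and the idea of combining copies with different rates, appear in the literature on expert advice [6, 12].

## 8. DISCUSSIONS

We have shown that the worst-case cost of selecting a diverse set online is governed by the lower tail of the Poisson distribution. To first order, knowing the input distribution does not reduce this cost, and neither does unlimited computation.

Our guarantees also apply to the realized optimum. Let $\rho^*$ be the largest feasible value. By linear programming duality, there are a probability vector $p$ and a number $\tau\ge0$ with $B\tau+m\,\mathbb E(\langle p,a_t\rangle-\tau)_+=\rho^*$. Every stream satisfies $\rho_{\rm OPT}\le B\tau+\sum_t(\langle p,a_t\rangle-\tau)_+$. By Bernstein's inequality, with probability at least $1-\eta$,

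$$\rho_{\rm OPT}\le\rho^*+\sqrt{2\rho^*\ln(1/\eta)}+\ln(1/\eta).$$

Theorems 1 and 3 hold with $\rho=\rho^*$. So for constant $\eta$, the same limiting ratios are achieved against $\rho_{\rm OPT}$ itself.

The proofs of Theorems 1 and 3 use only that $a_t\in[0,1]^F$. They therefore extend unchanged to items that cover their features fractionally.

Two questions remain. Our analysis uses independent arrivals, and we do not know whether the same trade-off is attainable when a fixed set of items arrives in random order. Also, Theorem 2 assumes $1-\beta\ge n^{-o(1)}$. Theorem 1 remains valid for ratios closer to $1$, but we have not shown that its constant is optimal there.
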